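# Residuals-based Offline Reinforcement Learning Without a Consistent Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residuals-based offline reinforcement learning (RL) trains policies in a simulator that adds resampled regression residuals to a fitted transition model. The residuals are meant to account for estimation error, yet existing guarantees assume that this error vanishes. In this paper, we determine what the method computes when it does not. We consider least squares with $p$ features and $N$ transitions in $\mathbb R^d$, where $p$ may be as large as $N/2$. Under a coverage condition, a deterministic Bellman equation describes the fixed point up to an error $\tilde O(\sqrt{d/N})$ that is free of $p$. For Gaussian noise, the overfitting of the residuals cancels the estimation error, so an inconsistent model evaluates any fixed policy at this rate. The optimality fixed point instead solves a problem in which part of the noise is revealed before the agent acts. We further show that Gaussianity is essential: if the noise law is unknown and $p/N$ is fixed, no estimator attains this rate.

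## I. INTRODUCTION

When experimenting on a system is unsafe, policies have to be evaluated and trained from logged data. Zhu and Yu [1] do so by regressing the next state on the current state-action pair and simulating transitions as a prediction plus a resampled residual. Their method extends the empirical residuals-based sample average approximation of [2], and its purpose is to carry the estimation error into the decision problem. However, their analysis requires a uniformly consistent regression. This leaves a basic question open: *what do the residuals do with an estimation error that does not go away?*

Three lines of earlier work bear on this question. First, dynamics that are linear in $p$ known features with Gaussian noise are studied as kernelized nonlinear regulators [3], [4]. As in [1], the offline guarantees pass through the regression error. That error has order at least $\sqrt{dp/N}$, so these guarantees say nothing when $p$ is proportional to $N$. Second, dimension-free evaluation bounds are known when the Q-function is linear in the features [5], which is not the case here. A different approach to high-dimensional evaluation uses an Onsager correction [6]. Third, least-squares residuals are known to misrepresent the noise when $p/N$ is not small [7], [8], and [2] proposes jackknife residuals to counter overfitting. One would therefore expect the simulator of [1] to fail.

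In this paper, we show that its two defects can cancel. Theorem 1 proves that the regression error, although fixed once the data are collected, acts like fresh noise at every step. This has three consequences.

1. For Gaussian noise with unknown covariance, policy evaluation has error $\tilde O(\sqrt{d/N})$, which removes the factor $\sqrt p$ (Theorem 2). This holds for the simulator of [1] when the leverage is constant, and after a simple rescaling otherwise. Jackknife residuals destroy the cancellation.
2. The cancellation does not survive minimization over actions. We identify both the optimistic training value and the true value of the greedy policy (Theorem 3).
3. For non-Gaussian noise with a Gaussian component and well-spread designs, the term $\sqrt{dp/N}$ improves to its square. No method removes the dependence on $p$ entirely (Theorem 4).

Several ingredients are classical. The one-step variance identity behind the cancellation underlies unbiased estimation of normal probabilities [9, Ch. 2]. We also use post-decision values [10] and the Gaussian Brascamp–Lieb inequality [11]. Maximization bias is discussed in [12], and decision problems with lookahead in [13]. The new step is to control the entire Bellman recursion when one regression and one dependent pool of residuals are reused at every stage.

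Section II describes the setting, Section III proves the main results, and Section IV gives exactly solvable examples and the lower bound.

## II. PRELIMINARIES

### A. Discounted MDPs with Additive Noise

We consider a Markov decision process (MDP) with state space $\mathbb R^d$, $K$ actions, a known cost $c\in[0,1]$, and discount factor $\gamma$. Let $H:=1/(1-\gamma)$ and $x=(s,a)$. The next state is
$$s'=f^\star(x)+\epsilon,\qquad f^\star(x)=\Theta^\top\phi(x),$$
where $\phi(x)\in\mathbb R^p$ is known, while $\Theta$ and the law of $\epsilon$ are unknown. We write $V^\pi,Q^\pi$ for the values of a possibly randomized stationary policy, $V^\star$ for the optimal value, and $V(\rho)=\int V\,d\rho$ for a test distribution $\rho$. All functions are Borel, and $\lesssim$ and $O(\cdot)$ hide universal constants.

Let $\mathcal N_{y,\sigma}:=\mathcal N(y,\sigma^2I_d)$. Differentiating the density gives, for $\sigma,\sigma'\ge1/2$,
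$$\mathrm{TV}(\mathcal N_{y,\sigma},\mathcal N_{y',\sigma'})\le\|y-y'\|+2\sqrt d\,|\sigma-\sigma'|.\tag{1}$$

**Assumption 1.** We have $\epsilon=g+\zeta$, where $g\sim\mathcal N_{0,1}$ and $\zeta$ is independent and centered. For some $\nu\ge1$, the law of $\zeta$ satisfies the log-Sobolev inequality $\mathrm{Ent}(u^2)\le2(\nu^2-1)\mathbb E\|\nabla u\|^2$.

*Gaussian noise* will mean $\zeta=0$ and $\nu=1$. The simulators below commute with linear changes of coordinates, so this case covers any unknown nonsingular covariance, with all assumptions read in whitened coordinates.

### B. Least Squares and Its Residuals

We observe independent transitions from pairs $x_1,\dots,x_N$, on which we condition. Stack their features in $\Phi\in\mathbb R^{N\times p}$, of rank $p$, and their noise vectors in $E=G+Z\in\mathbb R^{N\times d}$, split as in Assumption 1. That assumption gives $\mathrm{Cov}(\epsilon)\preceq\nu^2I$. By tensorization and Herbst's argument [14, Ch. 5], every $F$ that is 1-Lipschitz in the Frobenius norm satisfies
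$$\mathbb P\{|F(X)-\mathbb EF(X)|>t\}\le2e^{-t^2/2\nu^2},\qquad X\in\{E,Z\}.\tag{2}$$

Let $w(x):=\Phi(\Phi^\top\Phi)^{-1}\phi(x)$. The least-squares estimate has error
$$\Delta(x):=\hat f_N(x)-f^\star(x)=E^\top w(x),$$
and we write $\Delta(s):=(\Delta(s,a))_a$. The *leverage* is $h(x):=\|w(x)\|^2$. The numbers $h_i:=h(x_i)$ average to $p/N$.

**Assumption 2.** We have $\bar h:=\sup_xh(x)\le1/2$. Moreover, for some $C\ge1$, all $y\in\mathbb R^d$, all $\sigma\in[1/2,2]$, and all action rules $a(\cdot)$,
$$\int(\phi\phi^\top)(s,a(s))\,\mathcal N_{y,\sigma}(ds)\preceq\frac CN\Phi^\top\Phi.$$

This is feature coverage for one-step distributions, and it is stronger than the single-policy coverage of [4]. It does not imply consistency of $\hat f_N$: Section IV gives designs with $C=2K$ and $p=N/2$.

Let $\Pi$ be the orthogonal projection onto the range of $\Phi$, and let $v_i:=(I-\Pi)e_i/\sqrt{1-h_i}$. Then
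$$\|v_i\|=1,\qquad\Pi v_i=0,\qquad\sum_iv_iv_i^\top\preceq2I.\tag{3}$$
The $i$th residual is $\hat\epsilon_i=\sqrt{1-h_i}\,E^\top v_i$. We study simulators that draw $i$ uniformly and move to
$$\hat f_N(x)+\lambda(x)r_i,\qquad r_i:=b_i\hat\epsilon_i/\sqrt{1-h_i}=b_iE^\top v_i.$$

| Simulator | $\lambda(x)$ | $b_i$ |
|---|---|---|
| In-sample [1] | $1$ | $(1-h_i)^{1/2}$ |
| Jackknife [2] | $1$ | $(1-h_i)^{-1/2}$ |
| Rescaled | $(1-h(x))^{1/2}$ | $1$ |

The in-sample and rescaled simulators coincide when the leverage is constant.

## III. RESIDUALS UNDER PERSISTENT ESTIMATION ERROR

In this section, we first derive a deterministic description of the residuals-based fixed point. We then apply it to policy evaluation and to policy optimization.

### A. Averaged Bellman Equation

Let $\operatorname{opt}_a$ denote either $\min_a$ or the average under a fixed policy $\pi(\cdot|s)$. The residuals-based fixed point is defined by $\hat V_N(s)=\operatorname{opt}_a\hat Q_N(s,a)$ and
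$$\hat Q_N(x)=c(x)+\frac\gamma N\sum_{i=1}^N\hat V_N\big(\hat f_N(x)+\lambda(x)r_i\big).$$

Let $r'$ be independent of the data and have the unconditional law of a uniformly chosen $r_i$. We define the **averaged Bellman equation** by
$$\begin{aligned}\bar V(s)&=\mathbb E\operatorname{opt}_a\big\{c(s,a)+\gamma\bar W\big(\hat f_N(s,a),\lambda(s,a)\big)\big\},\\ \bar W(y,\lambda)&=\mathbb E\,\bar V(y+\lambda r').\end{aligned}\tag{4}$$
The first expectation is over the dataset. The right-hand side is a $\gamma$-contraction in $\bar V$, so (4) has a unique bounded solution, which is deterministic and takes values in $[0,H]$. Condition on the index and the non-Gaussian part of $r'$ and apply (1). This shows that, for $\lambda\in[2^{-1/2},1]$, the function $\bar W$ is $H$-Lipschitz in $y$ and $5H\nu\sqrt d$-Lipschitz in $\lambda$.

**Assumption 3.** There are $\Lambda\ge1$ and a closed set $B\subset\mathbb R^d$ such that:

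1. $\|f^\star\|\le\Lambda$, and $\rho$ is a mixture of laws $\mathcal N_{y,1}$ with $\|y\|\le\Lambda$;
2. on every ball that misses $B$, the maps $c,f^\star,w$ are $\Lambda$-Lipschitz in $s$, as is $\pi(\cdot|s)$ in the $\ell_1$ norm if a policy is evaluated;
3. $\mathcal N_{y,\sigma}\{\mathrm{dist}(s,B)\le r\}\le\Lambda r$ for all $y$, $r>0$, and $\sigma\in[1/2,2]$.

Assumption 3 allows indicator costs and deterministic policies. It does not require the condition $\gamma L_f<1$ on the Lipschitz constant of $f^\star$ used in [1], and $\Lambda$ enters only through a logarithm. For $\delta\in(0,1/2]$, set
$$J:=\frac{Nd\nu\Lambda}{\delta},\qquad\tau_N:=\nu\sqrt{\frac{Cd\log J}{N}}.$$

We begin with two lemmas. The first handles the dependence among residuals, and the second shows that the regression error averages out across states.

**Lemma 1.** For any functions $u_i:\mathbb R^d\to[0,1]$, let $X_i:=u_i(G^\top v_i)-\mathbb Eu_i(g)$. Then $\mathbb P\{|\frac1N\sum_iX_i|>t\}\le2e^{-Nt^2}$.

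*Proof.* By (3), the vectors $G^\top v_i$ are standard normal and jointly Gaussian, with joint covariance at most $2I$. For such vectors and nonnegative $F_i$, Theorem 1(i) of [11] gives
$$\mathbb E\prod_iF_i(G^\top v_i)\le\prod_i\big(\mathbb EF_i(g)^2\big)^{1/2}.$$
Together with Hoeffding's lemma, this yields $\mathbb Ee^{\theta\sum_iX_i}\le e^{N\theta^2/4}$. Apply Markov's inequality with $\theta=\pm2t$. ∎

**Lemma 2.** Suppose Assumptions 1 and 2 hold. Let $\psi(s,D)\in[0,H]$ be deterministic, with $|\psi(s,D)-\psi(s,D')|\le H\max_a\|D_a-D'_a\|$. With probability at least $1-\delta/10$, for all $\|y\|\le4J$ and $\sigma\in[1/2,2]$,
$$\left|\int\big[\psi(s,\Delta(s))-\mathbb E\psi(s,\Delta(s))\big]\,\mathcal N_{y,\sigma}(ds)\right|\lesssim H\tau_N.$$

*Proof.* Fix $(y,\sigma)$ and perturb $E$ by a matrix $A$. Let $a(s)$ maximize $\|A^\top w(s,a)\|$. Assumption 2 gives $\int(ww^\top)(s,a(s))\,d\mathcal N_{y,\sigma}\preceq(C/N)\Pi$. By Cauchy–Schwarz, the integral in the lemma changes by at most
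$$H\int\|A^\top w(s,a(s))\|\,\mathcal N_{y,\sigma}(ds)\le H\sqrt{C/N}\,\|A\|_F.$$
Apply (2) and a union bound over a $J^{-2}$-net of pairs $(y,\sigma)$, which has $J^{O(d)}$ points. By (1), moving to the nearest net point costs $O(H/N)$. ∎

**Theorem 1 (Deterministic description of the fixed point).** Suppose Assumptions 1–3 hold. For each of the three simulators and either choice of $\operatorname{opt}_a$, with probability at least $1-\delta$,
$$\sup_x\big|\hat Q_N(x)-c(x)-\gamma\bar W(\hat f_N(x),\lambda(x))\big|\lesssim H^2\tau_N,\tag{5}$$
$$|\hat V_N(\rho)-\bar V(\rho)|\lesssim H^2\tau_N.\tag{6}$$

*Proof.* By Markov's inequality, the event $\mathcal E:=\{\|E\|_F\le J,\ \|Z\|_F\le J\}$ has probability at least $1-\delta/2$. On this event, every pair $(\hat f_N(x),\lambda(x))$ lies in
$$\mathcal Z:=\{\|y\|\le2J\}\times[2^{-1/2},1].$$
Define
$$\psi(s,D):=\operatorname{opt}_a\{c(s,a)+\gamma\bar W(f^\star(s,a)+D_a,\lambda(s,a))\}$$
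and $M(s):=\psi(s,\Delta(s))$, so that $\mathbb EM=\bar V$. For $z=(y,\lambda)\in\mathcal Z$, let
$$\mu_z:=\frac1N\sum_i\mathcal N_{y+\lambda b_iZ^\top v_i,\;\lambda b_i}.$$
On $\mathcal E$, its components have means of norm at most $4J$ and scales in $[1/2,2]$. Writing $\mu_zM$ for $\int M\,d\mu_z$, we split
$$\frac1N\sum_iM(y+\lambda r_i)-\bar W(z)=\underbrace{\frac1N\sum_iM(y+\lambda r_i)-\mu_zM}_{(i)}+\underbrace{\mu_z(M-\bar V)}_{(ii)}+\underbrace{\mu_z\bar V-\bar W(z)}_{(iii)}.$$
We show that each term is $O(H\tau_N)$ uniformly over $\mathcal Z$, on $\mathcal E$ and outside an event of probability $\delta/10$.

Fix a $J^{-5}$-net of $\mathcal Z$ with $J^{O(d)}$ points. On $\mathcal E$, replacing $z$ by its nearest net point moves each $y+\lambda r_i$ by at most $2J^{-4}$. It changes $\mu_zM$, $\mu_z\bar V$, and $\bar W(z)$ by $O(H/N)$.

For $(i)$, condition on $(\Pi G,Z)$. This fixes the function $M$, because $w(x)$ lies in the range of $\Pi$. By (3), it leaves the joint law of the vectors $G^\top v_i$ unchanged. Lemma 1 and a union bound therefore control $(i)$ on the net.

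To leave the net, apply Lemma 1 also to the indicator of $\{\mathrm{dist}(s,B)\le2J^{-4}\}$. At every net point, at most a fraction $2\Lambda J^{-4}+O(\tau_N)$ of the points $y+\lambda r_i$ lie in this set. Each remaining point is the center of a ball of radius $2J^{-4}$ that misses $B$. On that ball, $\hat f_N$ is $\Lambda(1+J)$-Lipschitz, and $\lambda(\cdot)$ is $\Lambda$-Lipschitz because $\|w\|^2\le1/2$. Hence $M$ is $O(HJ^2)$-Lipschitz there. Leaving the net thus costs $O(H\tau_N)$.

For $(ii)$, apply Lemma 2 to $\psi$ and average over the components of $\mu_z$. The lemma is uniform in $(y,\sigma)$, so these components may depend on the data.

For $(iii)$, the map $Z\mapsto\mu_z\bar V$ has mean $\bar W(z)$. By (1) and (3), perturbing $Z$ by $A$ changes it by at most
$$\frac{\sqrt2H}N\sum_i\|A^\top v_i\|\le\frac{2H}{\sqrt N}\|A\|_F.$$
Apply (2) on the net.

Finally, let $\hat W(z):=\frac1N\sum_i\hat V_N(y+\lambda r_i)$ and $e:=\sup_{\mathcal Z}|\hat W-\bar W|$. Since $\hat Q_N(x)=c(x)+\gamma\hat W(\hat f_N(x),\lambda(x))$, both $\|\hat V_N-M\|_\infty$ and the left-hand side of (5) are at most $\gamma e$. The decomposition then gives $e\le\gamma e+O(H\tau_N)$, which proves (5). The event used for $(ii)$ also gives $|M(\rho)-\bar V(\rho)|\lesssim H\tau_N$, which proves (6). ∎

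By (5), $\hat Q_N(x)$ keeps fluctuating with the prediction at $x$. The effect of the errors at all later states becomes deterministic.

### B. Finite Sample Guarantees for Policy Evaluation

Write $\hat V_N^\pi$ for the fixed point under a policy $\pi$. Define the *effective noise* and its distance from the true noise by
$$\eta_x:=\Delta(x)+\lambda(x)r',\qquad\beta:=\sup_x\mathrm{TV}(\eta_x,\epsilon).$$

**Theorem 2 (Cancellation of the estimation error).** Suppose Assumptions 1–3 hold. With probability at least $1-\delta$,
$$|\hat V_N^\pi(\rho)-V^\pi(\rho)|\le H^2\beta+O(H^2\tau_N).$$

(a) For Gaussian noise, the rescaled simulator has $\beta=0$. The in-sample simulator has $\beta\le2\sqrt d\,\sup_{x,i}|h(x)-h_i|$.

(b) For any noise satisfying Assumption 1, all three simulators have $\beta\le9\nu^2d\,\bar h$.

*Proof.* When $\operatorname{opt}_a$ is an average under $\pi$, (4) is the Bellman equation of $\pi$ for the dynamics $f^\star(x)+\eta_x$. On $[0,H]$-valued functions, its operator differs from the true one by at most $H\beta$. Contraction gives $\|\bar V-V^\pi\|_\infty\le H^2\beta$, and (6) yields the first claim.

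For (a), condition on the index $i$ used in $r'$. Then $\eta_x\sim\mathcal N_{0,\sigma}$ with $\sigma^2=h(x)+\lambda(x)^2b_i^2$, that is,
$$\sigma^2=\begin{cases}1+h(x)-h_i&\text{(in-sample)},\\ h(x)+(1-h_i)^{-1}&\text{(jackknife)},\\ 1&\text{(rescaled)}.\end{cases}\tag{7}$$
Now use (1) and $|\sigma-1|\le|\sigma^2-1|$.

For (b), the $i$th entry of $v_i$ is $\sqrt{1-h_i}$, and its other entries have squared norm $h_i$. Given $i$, we can therefore write $\eta_x$ in law as $\alpha\epsilon+\xi$. Here $\alpha\in[1-\bar h,1]$, and $\xi$ is independent and centered with $\mathbb E\|\xi\|^2\le3\nu^2d\,\bar h$.

For a function $u$ with values in $[0,1]$, the Hessian of $y\mapsto\mathbb Eu(y+\alpha\epsilon)$ has operator norm at most $\mathbb E|g_1^2-1|/\alpha^2\le4$. Taylor's theorem gives $\mathrm{TV}(\alpha\epsilon+\xi,\alpha\epsilon)\le6\nu^2d\,\bar h$. Conditioning on $\zeta$ and using (1) gives $\mathrm{TV}(\alpha\epsilon,\epsilon)\le3\nu\sqrt d\,\bar h$. ∎

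Equation (7) explains the result. Overfitting removes variance $h_i$ from a residual, and estimation error adds variance $h(x)$ to the prediction. With constant leverage, the simulator of [1] has exactly the right total. A jackknife residual already contains an estimation error, so that simulator adds a second one.

Theorem 2 also gives a policy search procedure: evaluate each candidate in the rescaled simulator and return the one with the smallest cost.

**Corollary 1.** Suppose the noise is Gaussian and Assumptions 2 and 3 hold for each of $n$ policies fixed in advance. With probability at least $1-\delta$, the true cost of the returned policy exceeds that of the best candidate by $O\big(H^2\sqrt{Cd\log(nJ)/N}\big)$.

*Proof.* Apply Theorem 2(a) to each candidate with $\delta/n$ in place of $\delta$. ∎

### C. The Optimality Fixed Point and Its Greedy Policy

Now let $\operatorname{opt}_a=\min_a$, as in [1]. Define the **lookahead MDP** as follows. On arriving at $s$, the agent sees a fresh vector $(D_a)_a$ distributed as $\Delta(s)$. It then chooses $a$ and moves to
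$$f^\star(s,a)+D_a+\sqrt{1-h(s,a)}\,g.$$
For Gaussian noise, an agent that ignores $D$ faces exactly the true MDP.

Let $\hat\pi$ be greedy for $\hat Q_N$, and put $q_a(s):=c(s,a)+\gamma\bar W(\hat f_N(s,a),\lambda(s,a))$. Let $\bar\pi(\cdot|s)$ be the law of $\arg\min_aq_a(s)$, with ties broken in a fixed order. This randomized policy does not depend on the realized data. Let $\kappa(t)$ be the supremum over $s$ of the probability that the two smallest $q_a(s)$ are within $2t$ of each other.

**Theorem 3 (Training and testing values).** Suppose the noise is Gaussian and Assumptions 2 and 3 hold. Use the rescaled simulator, or the in-sample simulator with constant leverage.

(a) The function $\bar V$ in (6) is the optimal value of the lookahead MDP before $D$ is seen, and
$$0\le V^\star-\bar V\le H^2\sqrt{2\bar h\log K}.$$

(b) For each $t\in(0,H]$, with probability at least $1-2\delta$,
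$$|V^{\hat\pi}(\rho)-V^{\bar\pi}(\rho)|\le H^2\kappa(t)+O(H^3\tau_N/t).$$

*Proof.* For (a), equation (4) is the optimality equation of the lookahead MDP, averaged over $D$. By (7),
$$\mathbb Eq_a(s)=c(s,a)+\gamma\mathbb E\bar V(f^\star(s,a)+\epsilon).$$
Since $\bar W$ is $H$-Lipschitz, $q_a(s)-\mathbb Eq_a(s)$ is sub-Gaussian with variance proxy $H^2\bar h$. Let $T^\star$ be the true optimality operator on value functions. The sub-Gaussian maximal inequality and Jensen's inequality give
$$T^\star\bar V-H\sqrt{2\bar h\log K}\le\bar V\le T^\star\bar V.$$
Iterating the monotone contraction $T^\star$ proves the claim.

For (b), we may assume that $t$ is at least twice the bound in (5), since otherwise the claim is trivial. Then $q_{\hat\pi(s)}(s)\le\min_aq_a(s)+t$ for all $s$. Regard the $q_a$ as functions of $(s,D)$ with $D=\Delta(s)$, and set
$$\psi(s,D):=\max_a\Big\{Q^{\bar\pi}(s,a)-\frac Ht\big(q_a-\min_bq_b-t\big)_+\Big\}.$$
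This function lies in $[0,H]$, is $2H^2/t$-Lipschitz in $D$, and satisfies $\psi(s,\Delta(s))\ge Q^{\bar\pi}(s,\hat\pi(s))$. It equals $Q^{\bar\pi}(s,\arg\min_aq_a)$ unless the two smallest $q_a$ are within $2t$. Hence $\mathbb E\psi(s,\Delta(s))\le V^{\bar\pi}(s)+H\kappa(t)$.

Under $\hat\pi$, the true state distribution $\rho_j$ at each time $j$ is a mixture of laws $\mathcal N_{y,1}$ with $\|y\|\le\Lambda$. Lemma 2, applied to $t\psi/(2H)$, gives for all $j$
$$\int\big[Q^{\bar\pi}(s,\hat\pi(s))-V^{\bar\pi}(s)\big]\rho_j(ds)\le H\kappa(t)+O(H^2\tau_N/t).$$
The discounted sum of the left-hand sides is $V^{\hat\pi}(\rho)-V^{\bar\pi}(\rho)$. Repeating the argument with $H-Q^{\bar\pi}$ in the definition of $\psi$ gives the lower bound. ∎

Training thus treats the estimation error as advance knowledge of the noise. In the true system, the same error only randomizes the actions.

## IV. EXACTLY SOLVABLE EXAMPLES

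We use tile coding. Divide $[0,1)$ into $m$ equal cells, and let $\phi(s,a)$ indicate the action and the cell containing $s_1\bmod1$. Take $k\ge2$ observations for each cell and action. Then $p=Km$, $N=kp$, and $h\equiv1/k$. For fixed $k$, the regression is inconsistent at every point.

For $\sigma\ge1/2$, the density of $s_1\bmod1$ under $\mathcal N_{y,\sigma}$ is at most $1+(\sigma\sqrt{2\pi})^{-1}<2$. Thus Assumption 2 holds with $C=2K$, and the cell boundaries satisfy Assumption 3 with $\Lambda=4m$.

We fix $\gamma\in(0,1)$ and take $\rho=\mathcal N_{0,1}$ and a cost that depends only on the state. In Propositions 1–3, we also take $f^\star=0$. The law of $\eta=\eta_x$ then depends on neither $x$ nor $m$, and for every fixed policy
$$\bar V(\rho)-V^\pi(\rho)=\gamma H\,[\mathbb Ec(\eta)-\mathbb Ec(\epsilon)].\tag{8}$$

### A. Comparison of Different Residuals

The choice of residuals can matter even when $p/N\to0$.

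**Proposition 1.** Let the noise be Gaussian and $K=1$. Suppose $\sqrt d/k\to\infty$ and $d\log N/N\to0$. There are 1-Lipschitz costs for which, in probability, the in-sample evaluation error tends to $0$ and the jackknife error tends to $\gamma H$.

*Proof.* Let $c(s)=\min\{1,(\|s\|-\sqrt d(1+\frac1{4k}))_+\}$. By (7), the jackknife has $\sigma^2\ge1+2/k$, so $\sigma\ge1+\frac1{2k}$. Since $\|g\|-\sqrt d$ is bounded in probability, $\mathbb Ec(g)\to0$ and $\mathbb Ec(\sigma g)\to1$. The in-sample simulator has $\sigma=1$. Apply (6) and (8). ∎

### B. Comparison of Training and Testing Values

The order $\sqrt{\bar h}$ in Theorem 3(a) is attained.

**Proposition 2.** Let the noise be Gaussian, $K=2$, and $c(s)=\mathbf 1\{s_1\ge0\}$. Fix $k$ and $d$, and let $m\to\infty$. The optimality fixed point of [1] satisfies
$$V^\star(\rho)-\hat V_N(\rho)\xrightarrow{\ \mathbb P\ }\frac{\gamma H}{2\pi}\arccos\Big(1-\frac pN\Big).$$

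*Proof.* Every policy has true value $c+\gamma H/2$. Substituting $\bar V=c+\gamma v$ into (4) gives
$$v=H\,\mathbb P\big\{\sqrt h\,g_a+\sqrt{1-h}\,g_0\ge0\text{ for }a=1,2\big\},$$
where $g_0,g_1,g_2$ are independent standard normal scalars. The two sums have correlation $1-h$, so this orthant probability is $\frac12-\frac1{2\pi}\arccos(1-h)$. Apply (6). ∎

For example, at $p=N/2$ training reports a cost of $1/3$ per step, although every policy incurs $1/2$.

### C. Comparison of Different Noise Laws

Within Assumption 1, exact cancellation characterizes the normal distribution.

**Proposition 3.** Fix $k$, $K$, and any non-normal noise law satisfying Assumption 1. For some Lipschitz cost, in-sample policy evaluation is inconsistent as $m\to\infty$.

*Proof.* Here $\eta=\sum_{j=1}^{2k}\alpha_j\epsilon_j$, with independent copies $\epsilon_j$ of the noise, $\sum_j\alpha_j^2=1$, and $\max_j|\alpha_j|<1$. Since $\epsilon$ is sub-Gaussian but not normal, some one-dimensional projection has a nonzero cumulant of order $r\ge3$. Passing to $\eta$ multiplies this cumulant by $\sum_j\alpha_j^r$, which has modulus below one. The two laws therefore differ, and a Lipschitz cost separates them. Apply (6) and (8). ∎

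Finally, we show that no other method recovers the Gaussian rate. Let $d=1$. Give action 1 the tile features and $k$ observations per cell, and add an action 0 with $\phi=0$. Thus $p=m=N/k$. Let $\pi$ always choose action 0.

**Theorem 4 (Lower bound for unknown noise).** Fix $k\ge2$. For all large $m$, there is a cost with the following property. For every estimator of $V^\pi(\rho)$, some instance satisfying Assumptions 1–3 with $\nu=C=2$ and $\Lambda=N^2$ forces an error of at least
$$\frac{\gamma H}{6}\,(512kN)^{-\frac12+\frac1{2k+2}}$$
with probability at least $1/3$.

*Proof.* Set $\alpha:=(512kN)^{-k/(2k+2)}$, and define $\omega>0$ by $2\alpha=e^{-\omega^2}$. Let $\zeta_\pm$ have density $1\pm\frac12\sin(2\omega z)$ relative to $\mathcal N(0,1)$. A density factor multiplies the log-Sobolev constant by at most the ratio of its supremum to its infimum [14, Ch. 5]. This ratio is 3, so we may take $\nu=2$.

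Gaussian conditioning shows that $g+\zeta_\pm$ has density $1\pm\alpha\sin(\omega z)$ relative to $\mathcal N(0,2)$. Its mean is $\pm4\omega\alpha^2=o(\alpha)$. Subtract this mean to obtain the two noise laws, and let $c(s)=(1+\sin\omega s)/2$. Before centering, the expected costs differ by $\alpha(\frac12+o(1))$. By (1), centering changes them by $o(\alpha)$. Hence, for large $m$ and regardless of $\Theta$, the two values of $\pi$ differ by at least $\gamma H\alpha/3$.

Draw the cell parameters $\theta_j$ independently and uniformly from $[-N^2,N^2]$. The data in cell $j$ are equivalent to its residual vector $\hat\epsilon\in\mathbb R^k$ and its sample mean $\theta_j+\bar\epsilon$. Replacing that mean by $\theta_j$ changes their joint law by at most $\mathbb E|\bar\epsilon|/(2N^2)\le N^{-2}$ in total variation. Up to a total error of $1/N$, it therefore suffices to compare the laws of the residuals. These are unaffected by centering.

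Under $\mathcal N(0,2)$ noise, $\hat\epsilon$ is independent of the noise mean $u\sim\mathcal N(0,2/k)$. Relative to that residual law, the two densities are
$$\ell_\pm(\hat\epsilon)=\mathbb E_u\prod_{i=1}^k\big(1\pm\alpha\sin(\omega(\hat\epsilon_i+u))\big).$$
Products of an even number of sines cancel in $\ell_+-\ell_-$. A product of an odd number of sines is a combination of terms $e^{\mathrm in\omega u}$ with $n$ odd, whose coefficients have total modulus at most one. Its mean thus has modulus at most $e^{-\omega^2/k}=(2\alpha)^{1/k}$. Once $k\alpha\le1/2$, we obtain
$$|\ell_+-\ell_-|\le4k\alpha(2\alpha)^{1/k},\qquad\ell_-\ge1/2.$$

The $\chi^2$ divergence per cell is therefore at most $64k^2\alpha^{2+2/k}$. Over the $N/k$ cells, the Kullback–Leibler divergence is at most $64kN\alpha^{2+2/k}=1/8$. By Pinsker's inequality, the two data distributions are within $1/4+1/N\le1/3$ in total variation. Any test between them errs with probability at least $1/3$ under one of them. Any estimator thus has error at least $\gamma H\alpha/6$ with that probability under one of the two mixtures, and hence for some fixed $\Theta$. ∎

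## V. CONCLUSIONS

In this paper, we characterized residuals-based offline RL when the regression is not consistent. The fixed point follows an averaged Bellman equation in which estimation error acts as additional noise. For Gaussian noise, suitably scaled in-sample residuals compensate for it exactly, which gives policy evaluation at a rate free of the number of features. Minimization over actions turns the same error into lookahead, and an unknown noise law rules out this rate for every method.

The analysis is limited to well-specified least squares, noise with a Gaussian component, and uniform one-step coverage, and we do not claim that the dependence on $H$ or $d$ is optimal. Whether a similar cancellation occurs for neural network regression remains open.
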